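# On the Optimality of the Max-Age Policy For Heterogeneous Wireless Erasure Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a base station serves one user per slot, the Max-Age (MA) policy is known to minimize the long-term maximum Age-of-Information, whatever the users' erasure probabilities. We study how far this property extends when several users are served at once and each user has its own erasure probability. Our main result concerns networks whose feasible sets form a matroid. These include multi-channel and multi-cell systems with Markov outages and mobile users. Fix the rank and the outage process, and bound the delivery probabilities and the per-slot cell-visit probabilities away from zero. Then the optimal cost for $N$ users is $\Theta(N)$, and the greedy MA policy is within $O(\sqrt{N\log N})$ of it without knowing any statistics. Conversely, for every constraint on the active cells that is not a matroid, there are an outage law and user populations for which MA loses a constant factor. Finally, in a static network, MA is exactly optimal for all erasure probabilities if and only if the interference is described by a conflict graph with no induced path on four vertices.

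**Index Terms:** Age-of-Information, Scheduling, Matroids, Mobility.

## I. Introduction

A distributed control task can be held up by its most outdated participant. This makes it natural to measure freshness by the largest Age-of-Information (AoI) among all user equipments (UEs). Following Srivastava, Sinha and Jagannathan [1], we call this quantity the *peak-AoI*.

The paper [1] considers a Base Station (BS) that serves one UE per slot, where a packet reaches UE $i$ with probability $p_i$. It proves that always serving the oldest UE minimizes the long-term peak-AoI, and that the optimal cost is $\sum_i 1/p_i$. Thus the optimal policy needs no channel statistics, however unequal the channels are.

Practical networks have several channels and cells, their links suffer outages, and their UEs move. The Max-Age (MA) policy still makes sense there: scan the UEs from oldest to youngest, and schedule each one that fits. However, the scheduler must now divide several resources among UEs with unequal needs, and MA does not know those needs. We consider two problems.

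**Problem (1):** In which networks is MA optimal as the number of UEs grows? We prove that it is asymptotically optimal under every matroid constraint of bounded rank, with a fixed Markov outage process, and with delivery and per-slot cell-visit probabilities bounded below (Theorem 1). For every non-matroid constraint on the cells, some outage law and UE populations make it suboptimal by a constant factor (Theorem 4).

**Problem (2):** In which static networks is MA exactly optimal for all erasure probabilities? We prove that these are precisely the conflict graphs with no induced four-vertex path (Theorem 5).

*Related Work:* Kadota et al. [2] proved that MA minimizes the average AoI in a symmetric single-channel network. Sun and Kompella [3] proved its optimality for all symmetric non-decreasing age penalties with several identical servers and a common error probability. Tripathi and Moharir [4] studied a max-age matching policy over observed ON/OFF channels, as the numbers of users and channels grow together.

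Banerjee, Bhattacharjee and Sinha [5] introduced a multi-cell model with mobile UEs. They gave a 2-approximation for the average AoI of identical UEs with i.i.d. uniform mobility. For the peak-AoI, the papers [6], [7] give competitive guarantees for adversarial channels and mobility, and [7] proves optimality in the stochastic model for static UEs. Talak, Karaman and Modiano [8] treat general interference, but their peak age averages the peaks of the individual links and is a different metric. We know of no earlier optimality result for MA with unequal erasure probabilities in which the UEs share several transmitters.

The link between matroids and greedy choice in a single optimization is classical [9]. For queues, greedy scheduling is throughput-optimal under the local pooling condition of Dimakis and Walrand [10]. Section III shows that this condition is not sufficient for age. Our proof uses a ladder of mutually supporting invariants, an idea familiar from cup games [11]. A matroid version of those games is studied in [12].

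Section II describes the model. Section III proves the main theorem, and Section IV proves its converse. Section V treats exact optimality, and Section VI concludes.

## II. System Model

There are $N$ UEs, and time is slotted. In slot $t\ge1$ the scheduler selects a feasible set $B(t)$ of UEs. Each $i\in B(t)$ receives a fresh packet with probability $p_i\in(0,1]$, independently of everything else. Let $D(t)$ be the set of UEs that receive one; we say that these UEs are *delivered*. The age $h_i(t+1)$ equals $1$ if $i\in D(t)$, and $h_i(t)+1$ otherwise. The initial ages are arbitrary positive integers.

Write $h_{\max}(t)=\max_i h_i(t)$ and $p_{\min}=\min_i p_i$. A causal policy $\pi$ observes past deliveries, and its cost is

$$\lambda^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E^\pi\, h_{\max}(t).$$

Let $\lambda^*=\inf_\pi\lambda^\pi$.

> **MA:** List the UEs by decreasing age, breaking ties by index. Go down the list, and accept a UE whenever the accepted set remains feasible.

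*Static networks:* The feasible sets form a fixed family $\mathcal F$, which is closed under taking subsets and contains all singletons.

*Matroid networks:* There is a finite set $E$ of *positions*. The network state $\omega(t)$ is an irreducible Markov chain on a finite set $\Omega$, with stationary law $\nu$. Each state $\omega$ specifies a matroid on $E$ with rank function $\rho_\omega\le R$.

In slot $t$, UE $i$ occupies a position in a set $E_i\subseteq E$. Given all earlier positions and the current positions of the other UEs, each element of $E_i$ has probability at least $\psi>0$. For UEs that do not move, $|E_i|=1$ and $\psi=1$. The state, position and erasure processes are independent.

The scheduler sees the current state and positions. A set of UEs is feasible if their positions are distinct and independent in the current matroid. The model includes the following systems.

- *Orthogonal channels.* Any $R$ UEs can be served together (a uniform matroid).
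- *Overlapping cells.* A set is feasible if its UEs can be matched to distinct BSs within range (a transversal matroid).
- *Mobile UEs.* The positions are the cells, and every set of cells is independent. Under MA, each BS serves the oldest UE currently in its cell.
- *Outages.* The state determines which channels, cells or links are available.

## III. Minimizing the Peak-Age-of-Information in Matroid Networks

For a set $S$ of UEs, let $E_S=\bigcup_{i\in S}E_i$. Define its *load* and its *rank* by

$$W(S)=\sum_{i\in S}\frac1{p_i},\qquad r(S)=\sum_{\omega}\nu_\omega\,\rho_\omega(E_S).$$

We assume that $r(\{i\})>0$ for every $i$, since otherwise UE $i$ is never served. Let

$$\gamma=\max_{S\neq\emptyset}\frac{W(S)}{r(S)}.$$

> **Theorem 1 (Asymptotic Optimality).** There is a constant $C$, depending only on $R$ and the state chain, such that the following holds in every matroid network. For $x\ge x_0:=\log(3+\gamma/\psi)$, put
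> $$y=\frac{x}{\psi p_{\min}},\qquad \Delta(x)=\sqrt{\gamma y}+y .$$
> Then, for all initial ages, all $t\ge C(\gamma+y)^2$ and every policy $\pi$,
> $$\mathbb P^{\mathsf{MA}}\big(h_{\max}(t)>\gamma+C\Delta(x)\big)\le e^{-x},\tag{1}$$
> $$\mathbb P^{\pi}\big(h_{\max}(t)<\gamma-C\Delta(x)\big)\le e^{-x}.\tag{2}$$
> Moreover,
> $$\gamma-C\Delta(x_0)\le\lambda^*\le\lambda^{\mathsf{MA}}\le\gamma+C\Delta(x_0).\tag{3}$$

Suppose that $R$ and the chain are fixed, and that $\psi$ and $p_{\min}$ are bounded below. Then $\gamma=\Theta(N)$, and (3) gives $\lambda^{\mathsf{MA}}-\lambda^*=O(\sqrt{N\log N})$. For example, for mobile UEs confined to arbitrary sets $E_i$ of cells, both costs equal

$$\max_{\emptyset\ne X\subseteq E}\ \frac1{|X|}\sum_{i:\,E_i\subseteq X}\frac1{p_i}+O\big(\sqrt{N\log N}\big).$$

With one cell, the leading term is the formula of [1].

We prove the theorem by isolating three properties of a typical sample path, and then showing that they force the peak-AoI down to about $\gamma$.

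### A. Regular Sample Paths

Let $0=v_0<v_1<\dots<v_K=R$ be the numbers of the form $\sum_\omega\nu_\omega k_\omega$ with $k_\omega\in\{0,\dots,R\}$. Every rank $r(S)$ is one of them. Let $g=\min_m(v_m-v_{m-1})$, so that $0<g\le1$.

The *closure* $\mathrm{cl}(S)$ is the set of UEs $i$ such that $E_S$ spans $E_i$ in every state. A set is *closed* if it equals its closure. Since every $\nu_\omega$ is positive, the following facts hold.

- The sets $E_S$ and $E_{\mathrm{cl}(S)}$ have the same rank in every state.
- Nested sets of UEs with equal rank have the same closure.
- Every closed set is the closure of at most $K$ UEs, since adding a UE from outside the closure increases the rank.

Let $A_j(u)=\{i:h_i(u)>j\}$, and let $\Lambda=\sum_i1/p_i$. Given an integer $\varepsilon\ge R$, set

$$d=\lceil16\varepsilon/g\rceil,\qquad J=\lceil\gamma\rceil+(K+1)d,\qquad H=\lceil J(\Lambda/\varepsilon+6)\rceil .$$

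Fix $t>H$. A sample path is *$\varepsilon$-regular before $t$* if the following hold for all $1\le j\le J$ and all intervals $I=\{a,\dots,b-1\}\subseteq[t-H,t)$ with $|I|\le J$.

**(R1)** For every set $S$,
$$\sum_{u\in I}W(D(u)\cap S)\le r(S)|I|+\varepsilon .$$

**(R2)** Let $U=A_{j+|I|}(b)$, which consists of the UEs of $A_j(a)$ not delivered during $I$. Then
$$W(U)\le W(A_j(a))-r(U)|I|+\varepsilon .$$

**(R3)** If $\mathrm{cl}(A_{j+\varepsilon}(u))$ is the same set $F$ for all $u\in I$, then
$$\sum_{u\in I}W(D(u)\cap A_j(u))\ge r(F)|I|-\varepsilon .$$

*Explanation:* A scheduled UE contributes one unit of delivered load in expectation, whatever its erasure probability. Property (R1) says that no set is served faster than its rank. Properties (R2) and (R3) say that the oldest UEs are served at their full rank.

> **Proposition 2.** There is a constant $C_1\ge R$, depending only on $R$ and the state chain, with the following property. Let $x\ge x_0$, $\varepsilon=\lceil C_1\Delta(x)\rceil$ and $t>H$. Under MA, the path is $\varepsilon$-regular before $t$ with probability at least $1-e^{-x}$. Under any policy, (R1) holds with at least this probability.

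The proof is given in Appendix A.

### B. A Barrier for the Load of the Oldest UEs

> **Proposition 3.** If a sample path is $\varepsilon$-regular before $t$, then $h_{\max}(t)\le J$.

We track the load above each of $K+1$ age levels, and compare it with a slowly falling barrier. When one load comes near its barrier, the bounds at the two neighbouring levels determine the rank of the UEs above that level. Their closure is then frozen. A fixed closed set does not contain enough load to push through the barrier.

*Proof.* For $0\le m\le K$, let $j_m=J-md$. Thus $j_m\ge\gamma+d$. Define

$$\beta_0=0,\qquad \beta_m=\beta_{m-1}+\frac d2(v_{m-1}+v_m),\qquad z(u)=\frac{(t-u)\varepsilon}{J},$$

$$X_m(u)=W(A_{j_m}(u))-\beta_m-z(u).$$

We claim that $X_m(u)\le0$ for all $m$ and all $u\in[t-H,t]$. Taking $m=0$ and $u=t$ then gives $A_J(t)=\emptyset$, as required.

Let $u_0=t-H+J$. For $u\le u_0$ we have $z(u)\ge\Lambda+5\varepsilon$, so $X_m(u)\le-5\varepsilon$ for all $m$. Suppose that the claim first fails at a time $\tau>u_0$, and fix $m$ with $X_m(\tau)>0$. Call a time $u\in(u_0,\tau]$ *high* if $X_m(u)>-5\varepsilon$.

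*Step 1: At every high time $u$, we have $r(A_{j_m-1}(u))\le v_m$.*

This is trivial if $m=K$. Otherwise, suppose that the rank is at least $v_{m+1}$. Apply (R2) with $j=j_{m+1}$ to the $d-1$ slots preceding $u$, so that $a=u-d+1$ and $U=A_{j_m-1}(u)$. Since $a<\tau$, we have $X_{m+1}(a)\le0$. Hence

$$W(A_{j_m}(u))\le W(U)\le\beta_{m+1}+z(a)-v_{m+1}(d-1)+\varepsilon .$$

Now $z(a)\le z(u)+\varepsilon$ and $v_{m+1}\le R\le\varepsilon$. Therefore

$$X_m(u)\le-\frac d2(v_{m+1}-v_m)+3\varepsilon\le-5\varepsilon,$$

which is a contradiction.

If $m=0$, Step 1 shows that $A_{J-1}(\tau)$ is empty, contradicting $X_0(\tau)>0$. Thus $m\ge1$.

*Step 2: At every high time $u<\tau$, we have $r(A_{j_m+\varepsilon}(u))\ge v_m$.*

Suppose that this rank is at most $v_{m-1}$. A UE whose age at time $u$ is $k\le J$ was delivered in slot $u-k$.

The UEs with ages in $(j_m,j_m+\varepsilon]$ form a set of rank at most $v_m$, by Step 1. By (R1), their load is at most $v_m\varepsilon+\varepsilon$. In the same way, the UEs with ages in $(j_m+\varepsilon,j_{m-1}]$ have load at most $v_{m-1}(d-\varepsilon)+\varepsilon$. Since $X_{m-1}(u)\le0$, we obtain

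$$X_m(u)\le-(v_m-v_{m-1})\Big(\frac d2-\varepsilon\Big)+2\varepsilon\le-g\Big(\frac d2-\varepsilon\Big)+2\varepsilon\le-5\varepsilon .$$

This is again a contradiction.

*Step 3: The closure is frozen.*

Let $s\ge u_0$ be the last time before $\tau$ with $X_m(s)\le-5\varepsilon$. For $s<u<\tau$, Steps 1 and 2 show that the nested sets

$$A_{j_m+\varepsilon}(u)\subseteq A_{j_m}(u)\subseteq A_{j_m-1}(u)$$

all have rank $v_m$. They therefore have a common closure. Since $A_{j_m}(u+1)\subseteq A_{j_m-1}(u)$, this closure is the same at consecutive times in $(s,\tau)$. Call it $F$.

*Step 4: The barrier cannot be crossed.*

Let $Y(u)=\{i:h_i(u)=j_m\}$, which is a subset of $D(u-j_m)$. Only these UEs can enter $A_{j_m}$ in slot $u$, so

$$X_m(u+1)-X_m(u)\le W(Y(u))-W(D(u)\cap A_{j_m}(u))+\frac\varepsilon J.\tag{4}$$

For $s<u<\tau$, we have $Y(u)\subseteq A_{j_m-1}(u)\subseteq F$. Cut these slots into full blocks of $j_m$ slots and a remainder of fewer than $j_m$ slots. On each piece $I$, property (R3) shows that the subtracted terms of (4) sum to at least $v_m|I|-\varepsilon$.

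Consider a full block. Two times at which a UE has age $j_m$ are at least $j_m$ slots apart, so the sets $Y(u)$ of the block are disjoint. Their total load is therefore at most

$$W(F)\le\gamma v_m\le(j_m-d)v_m .$$

Hence $X_m$ changes over the block by at most $-dv_m+2\varepsilon<0$.

On the remainder $I$, property (R1) with $S=F$ gives $\sum_{u\in I}W(Y(u))\le v_m|I|+\varepsilon$. For the slot $s$, it gives $W(Y(s))\le R+\varepsilon\le2\varepsilon$. The terms $\varepsilon/J$ of the remainder and of slot $s$ sum to at most $\varepsilon$.

Altogether, $X_m(\tau)\le X_m(s)+5\varepsilon\le0$. This contradiction proves the claim. ∎

*Proof of Theorem 1.* Take $\varepsilon$ as in Proposition 2. Then $J=\gamma+O(\Delta(x))$ and $H=O((\gamma+y)^2)$, so (1) follows from Propositions 2 and 3.

For (2), suppose that (R1) holds and that $h_{\max}(t)=k\le\gamma$. Every UE was delivered in the last $k$ slots. For a set $S$ attaining $\gamma$, this gives $\gamma r(S)=W(S)\le r(S)k+\varepsilon$. Hence $k\ge\gamma-\varepsilon/g$.

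The lower bound in (3) follows from (2) with $x=x_0$, since $\gamma e^{-x_0}\le1\le\Delta(x_0)$. For the upper bound, note that at time $t$ the estimate (1) is available for $x_0\le x\le x(t)$, where $x(t)$ grows like $\sqrt t$. Also, $h_{\max}(t)\le h_{\max}(1)+t$ and $\Delta(x)\le(x/x_0)\Delta(x_0)$. Integrating the tail gives $\limsup_t\mathbb E\,h_{\max}(t)\le\gamma+O(\Delta(x_0))$. Enlarging $C$ completes the proof. ∎

*Discussion:* Throughput optimality of greedy scheduling does not by itself give such a theorem. Take four cells $s_0,\dots,s_3$, with $n$ UEs each, whose conflict graph is a cycle. Attach to each $s_k$ a conflicting cell $\ell_k$ with $2n$ UEs. An active cell serves one UE, and all $p_i=1$. Every induced subgraph is the four-cycle or has a vertex of degree at most one, so local pooling [10] holds.

Consider phases of $n$ slots, with indices taken modulo $4$. Phase $k$ activates $s_k$ and every $\ell_j$ with $j\ne k$, and each cell serves its UEs in turn. During phase $k$, the cell $s_k$ holds the oldest UE, of age $4n$. The oldest UE of $\ell_{k+2}$ has age $3n$, which exceeds all ages in $s_{k+2}$. This schedule is therefore a trajectory of MA, and its peak-AoI is $4n$ forever. Yet the three phases $\{s_0,s_2,\ell_1,\ell_3\}$, $\{s_1,s_3,\ell_0,\ell_2\}$ and $\{\ell_0,\dots,\ell_3\}$ achieve $3n$. In a matroid network, Step 3 rules out such a travelling bottleneck.

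## IV. Necessity of the Matroid Condition

Let $\mathcal G$ be a family of sets of cells that is closed under taking subsets and contains all singletons. The UEs do not move, and an active cell serves one of its UEs. In each slot an i.i.d. random set of cells is ON, and the scheduler observes it. The active cells must be ON and must form a member of $\mathcal G$.

If $\mathcal G$ is a matroid, Theorem 1 applies to every ON law under which each populated cell is sometimes ON. No other family has this property.

> **Theorem 4 (Converse).** Suppose that $\mathcal G$ is not a matroid. Then there are an ON law and cell populations proportional to $n$ such that, for every common delivery probability $p$,
> $$\liminf_{n\to\infty}\lambda^{\mathsf{MA}}/\lambda^*>1 .$$

*Proof.* Choose $U,U'\in\mathcal G$ such that $|U'|>|U|$ and no cell of $U'\setminus U$ can be added to $U$. Among such pairs, take one with $|U\setminus U'|$ minimal. Pick $b\in U\setminus U'$, and let $X=U\setminus\{b\}$. By minimality, two cells $a,c\in U'\setminus U$ can be added to $X$ in turn. Thus

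$$X\cup\{b\},\ X\cup\{a,c\}\in\mathcal G,\qquad X\cup\{a,b\},\ X\cup\{b,c\}\notin\mathcal G .$$

Let the ON set be $X\cup\{a,b,c\}$, $X\cup\{a,b\}$ or $X\cup\{b,c\}$, each with probability $1/3$. Put $3n$ UEs in each cell of $X$, $2n$ UEs in $b$, and $n$ UEs in each of $a$ and $c$.

Consider the policy that activates $X\cup\{a,c\}$ in the first case and $X\cup\{b\}$ in the other two, with each active cell serving its oldest UE. This is the MA policy of a matroid network in which only those cells are available. That network has $\gamma=3n/p$, so Theorem 1 gives $\lambda^*\le3n/p+o(n)$.

Give weight $8$ to each cell of $X$, weight $3$ to $b$, and weight $2$ to each of $a$ and $c$. In each of the three cases, the above choice is the unique feasible set of largest weight. The mean of these largest weights is $\bar w=8|X|+10/3$.

The list of MA does not depend on the current ON set. If $b$ appears in it before $a$ and $c$, then MA accepts $b$ in the first case. Otherwise, it accepts $a$ in the second case or $c$ in the third. Given the ages, the mean weight of its active cells is therefore at most $\bar w-1/3$.

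Let $w_i$ be the weight of the cell of UE $i$, so that $\sum_iw_i=3n\bar w$. We use a weighted form of the cost-to-go function of [1], namely $V(t)=\sum_iw_ih_i(t)/p$. Under MA,

$$\mathbb E[V(t+1)-V(t)]=\frac{3n\bar w}{p}-\mathbb E\sum_{i\in B(t)}w_ih_i(t)\ge\frac{3n\bar w}p-\Big(\bar w-\frac13\Big)\mathbb E\,h_{\max}(t).$$

We may assume that $\lambda^{\mathsf{MA}}<\infty$, in which case $\mathbb EV(T)$ is bounded along a subsequence. Averaging over $t<T$ along this subsequence gives

$$\lambda^{\mathsf{MA}}\ge\frac{3n}p\cdot\frac{\bar w}{\bar w-1/3}.\qquad∎$$

## V. Exact Optimality in Static Networks

A graph is a *cograph* if it has no induced path on four vertices. We use the following theorem of Corneil, Lerchs and Stewart Burlingham [13]: in every induced subgraph of a cograph, each maximal clique meets each maximal independent set.

> **Theorem 5 (Exact Optimality).** In a static network, $\lambda^{\mathsf{MA}}=\lambda^*$ for every $\boldsymbol p\in(0,1]^N$ if and only if $\mathcal F$ is the family of independent sets of a cograph.
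>
> In that case, let $G_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/p_i$. Let $Z$ be the largest value of $\sum_{i\in Q}G_i$ over the cliques $Q$. Then $\lambda^*=\mathbb EZ$ and, for every policy $\pi$ and all integers $t>k\ge1$,
> $$\mathbb P^\pi(h_{\max}(t)>k)\ \ge\ \mathbb P^{\mathsf{MA}}(h_{\max}(t)>k)=\mathbb P(Z>k).\tag{5}$$

*Proof.* Suppose that $\mathcal F$ comes from a cograph, and let $s=t-k$. Draw in advance the number $G_i$ of transmissions that UE $i$ needs for its first delivery from slot $s$ onward. Then $h_{\max}(t)\le k$ exactly when each UE $i$ is scheduled at least $G_i$ times in the slots $s,\dots,t-1$. The UEs of a clique are never scheduled together, so this requires $Z\le k$ under every policy.

Under MA, the UEs not yet delivered since slot $s$ form an initial segment of the list. Those that are scheduled thus form a maximal independent set of the subgraph induced by this segment. Weight each UE of the segment by its remaining number of transmissions. Every clique of largest weight is maximal, and so it contains a scheduled UE.

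The largest clique weight therefore falls by one in each slot, and all UEs are delivered after $Z$ slots. This proves (5). Summing over $k$ and letting $t\to\infty$ gives $\lambda^*=\lambda^{\mathsf{MA}}=\mathbb EZ$.

The converse is proved in Appendix B. ∎

*Discussion:* For a complete graph, Theorem 5 recovers the cost $\sum_i1/p_i$ of [1]. It also strengthens the large-deviation optimality proved there to optimality at every threshold. For two isolated cells with equal populations and $p_i=1/2$, it gives $\lambda^*=\gamma+\Theta(\sqrt\gamma)$. Hence the square root in the upper bound of (3) cannot be removed.

## VI. Conclusion

We have shown that MA is asymptotically optimal in matroid networks of bounded rank with unequal erasure probabilities, under the outage and mobility assumptions of Section II. We have also shown that the matroid condition is needed for a guarantee that covers all outage laws, and that exact optimality in static networks is characterized by cographs. Three questions remain open: the best dependence of Theorem 1 on the rank, mobility in which a UE needs several slots to reach a cell, and erasure probabilities that depend on the serving BS.

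## VII. Appendix

### A. Proof of Proposition 2

The constants in $O(\cdot)$ depend only on $R$ and the state chain, and not on $C_1$. For a number $L\ge1$ to be chosen later, put

$$\kappa=\Big\lceil\frac{L}{\psi p_{\min}}\Big\rceil,\qquad\delta=\sqrt{J\kappa}+\kappa .$$

We use Freedman's inequality [14] in the following form. Suppose that martingale differences are bounded by $M$ in absolute value, and that their conditional variances sum to at most $\sigma^2$. Then their sum exceeds $\sigma\sqrt{2L}+ML$ in absolute value with probability at most $2e^{-L}$.

We impose three families of events, each of which fails with probability at most $2e^{-L}$. Throughout, $I=\{a,\dots,b-1\}$ ranges over the intervals in the definition of regularity.

*(a) States.* Fix a state $\omega$, and let $P$ be the transition matrix. The Poisson equation $f-Pf=\mathbf 1_{\{\omega\}}-\nu_\omega$ has a solution. Thus the number of visits to $\omega$ during $I$, minus $\nu_\omega|I|$, is a martingale with bounded increments plus a bounded term. We require this difference to be $O(\delta)$ for every $\omega$ and $I$. Then, for all sets $S$ simultaneously,

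$$\Big|\sum_{u\in I}\rho_{\omega(u)}(E_S)-r(S)|I|\Big|=O(\delta).\tag{6}$$

*(b) Erasures.* Let $S_u$ be determined by the history before slot $u$. The variables $W(D(u)\cap S_u)-|B(u)\cap S_u|$ are martingale differences. Their absolute values and conditional variances are at most $R/p_{\min}$. We require

$$\Big|\sum_{u\in I}W(D(u)\cap S_u)-\sum_{u\in I}|B(u)\cap S_u|\Big|=O(\delta)\tag{7}$$

for three kinds of sequences: a fixed closed set, $S_u=A_j(u)$, and $S_u=A_{j+u-a}(u)$, where $1\le j\le J$.

*(c) Positions.* This family concerns MA only. For $e\in E_i$, call a slot an *opportunity* for $(i,e)$ if, in the current matroid, $e$ is not spanned by the positions of the UEs listed before $i$. This is determined by the past, the current state and the positions of the other UEs.

At an opportunity, MA accepts UE $i$ if it occupies $e$. It is therefore delivered with conditional probability at least $\psi p_{\min}$. We require that no pair $(i,e)$ has $\kappa$ opportunities in a subinterval of $[t-H,t)$ during which $i$ is not delivered. For a given pair and starting slot, this fails with probability at most $(1-\psi p_{\min})^\kappa\le e^{-L}$. There are at most $N/\psi$ pairs.

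The events in (c) have the following consequence. Suppose that no UE of a set $U$ is delivered during an interval, and that in each of its slots $S_u\supseteq U$ is an initial segment of the list. Then, in all but at most $R|\Omega|\kappa$ of these slots,

$$|B(u)\cap S_u|\ge\rho_{\omega(u)}(E_U).\tag{8}$$

To see this, choose a basis of $E_U$ for every state. Pair each basis element $e$ with a UE $i\in U$ such that $e\in E_i$. This gives at most $R|\Omega|$ pairs. In a slot that is an opportunity for none of them, the current positions of $S_u$ span $E_U$. Since MA accepts a basis of the positions of every initial segment, (8) follows.

*Verification of regularity.* Under any policy, $|B(u)\cap\mathrm{cl}(S)|\le\rho_{\omega(u)}(E_S)$. Hence (6) and (7) give (R1) with error $O(\delta)$.

For (R2), take $S_u=A_{j+u-a}(u)$. These sets contain $U$, and

$$W(A_j(a))-W(U)=\sum_{u\in I}W(D(u)\cap S_u).$$

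Equations (6)–(8) give (R2) with error $O(\delta)$.

For (R3), cut $I$ into at most $J/\varepsilon+1$ blocks of at most $\varepsilon$ slots. For a block with last slot $u'$, let $U=A_{j+\varepsilon}(u')$. No UE of $U$ is delivered in the block before $u'$, and $U\subseteq A_j(u)$ throughout the block. Moreover, $\rho_\omega(E_U)=\rho_\omega(E_F)$ in every state. By (8),

$$|B(u)\cap A_j(u)|\ge\rho_{\omega(u)}(E_F)$$

in all but $O(\kappa)$ slots of each block. Applying (6) and (7) to the whole of $I$ gives (R3) with error $O(\delta+\kappa J/\varepsilon)$.

If $\varepsilon\ge\delta$, then $\kappa J/\varepsilon\le\delta$. Thus all three errors are at most $\varepsilon$, provided that $\varepsilon\ge C_2\delta$ for a suitable constant $C_2$.

*Choice of the constants.* We have imposed $O\big(H^2((N+1)^K+J)+HN/\psi\big)$ events. Both $N$ and $1/p_{\min}$ are at most $\Lambda\le R\gamma$. For $C_1\ge3$, the number of events is therefore at most $\big(C_1x(3+\gamma/\psi)\big)^{O(1)}$. Since $x\ge x_0$, some $L=O(x\log C_1)$ makes the total failure probability at most $e^{-x}$.

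With this choice, $\kappa=O(y\log C_1)$ and $J=O(\gamma+C_1\Delta(x))$. Hence

$$\delta=O\big(\sqrt{C_1}\,\log C_1\big)\,\Delta(x).$$

For a sufficiently large $C_1$, we obtain $C_2\delta\le C_1\Delta(x)\le\varepsilon$. ∎

### B. Proof of the Converse in Theorem 5

Suppose that $\mathcal F$ does not come from a cograph. Then one of two cases occurs.

1. There is a minimal infeasible set with at least three UEs. Let $S$ consist of one of its UEs, and let $Q$ consist of the others.
2. The family $\mathcal F$ comes from a conflict graph with an induced path $a,b,c,d$. Let $S=\{b,c\}$ and $Q=\{a,d\}$.

In both cases, $Q$ is feasible, and $Q\cup\{i\}$ is infeasible for every $i\in S$. Two UEs of $S$ cannot be scheduled together. Every UE of $Q$ forms a feasible pair with some UE of $S$, which we call its partner.

Set $p_i=\eta^2$ on $S$, $p_i=\eta$ on $Q$, and $p_i=1/2$ elsewhere, where $\eta>0$ is small.

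Under MA the age vector is a Markov chain. The first UE in the list is always scheduled. Hence the finite set $\{h_{\max}\le N\}$ is reached from any state in $N$ slots with probability at least $p_{\min}^N$. It follows that the chain enters one of finitely many recurrent classes, and that return times within a class have geometric tails. It suffices to show that the average cost $\lambda$ of each class exceeds $\lambda^*$.

*Step 1: Each class contains a state $\boldsymbol h^*$ in which all of $Q$ is listed before all of $S$.*

Since every $p_i<1$, any one scheduled UE can be the only delivery of a slot. In particular, the list can be rotated by delivering its first UE. In case 1, rotate it until the UE of $S$ is last.

In case 2, observe that MA also accepts the earliest other UE that does not conflict with the first one. By repeatedly delivering this UE, we can send any non-neighbour of the first UE to the end of the list. The first UE and its neighbours are not delivered in the process.

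Rotate until $a$ is first, and send $c$ to the end. Then rotate until $b$ is first, and send $d$ to the end. The four UEs now appear in the order $b,c,a,d$. A further rotation gives the order $a,d,b,c$.

*Step 2: From $\boldsymbol h^*$, MA is not the fastest way to deliver every UE once.*

Let $T$ be the expected time that MA takes to do so. The slots that schedule a still undelivered UE of $S$ contribute $W(S)$ to $T$.

Consider the slots up to and including the first delivery in $Q$. Their expected number is at least $1/(N\eta)$, and $Q$ precedes $S$ throughout them. In each of them, one of two things happens.

- MA accepts a UE outside $S\cup Q$ that precedes some member of $Q$. Such a UE moves behind $Q$ once it is delivered, so this accounts for at most $2N$ slots in expectation.
- MA accepts all of $Q$, and hence no UE of $S$.

Consequently,

$$T\ge W(S)+\frac1{N\eta}-2N .$$

Now consider the following procedure. First deliver the UEs outside $S\cup Q$, one at a time. Then deliver the UEs of $S$ one at a time. Alongside each of them, serve one at a time the UEs of $Q$ whose partner it is. Finally, deliver whatever remains of $Q$.

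A given UE of $Q$ remains for the last stage with probability at most $\eta^2\cdot N/\eta$, and it then needs $1/\eta$ slots on average. The expected duration $T'$ of the procedure therefore satisfies

$$T'\le W(S)+2N+N^2 .$$

Fix $\eta$, depending only on $N$, so small that $T'<T$.

*Step 3: MA can be strictly improved.*

By the renewal-reward theorem, the sum of $h_{\max}-\lambda$ over an MA cycle from $\boldsymbol h^*$ back to $\boldsymbol h^*$ has mean zero. For every $n>\max_ih_i^*$, the cycle has a positive probability of starting with $n$ slots without a delivery. It is then in the state $\boldsymbol h^*+n\boldsymbol 1$.

From that state, the decisions of MA and its return time to $\boldsymbol h^*$ have laws that do not depend on $n$. The peak-AoI exceeds $n$ until every UE has been delivered. The expected sum over the rest of the cycle is thus at least $nT-O(1)$, where $O(1)$ is uniform in $n$.

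Modify the policy on this event. First run the procedure of Step 2. Then schedule the groups of UEs that have equal age in $\boldsymbol h^*$, from oldest to youngest and with the appropriate idle slots, so as to recreate $\boldsymbol h^*$. Each group is feasible, because UEs of equal age in a recurrent state were delivered together. Repeat the attempt until all of its transmissions succeed.

The duration of this detour has a finite second moment, and its law does not depend on $n$. The additional age $n$ affects the cost only during the procedure of Step 2. The expected sum over the rest of the cycle is thus at most $nT'+O(1)$.

For large $n$, the modified cycle has a negative expected sum, so repeating it gives an average cost below $\lambda$. The state $\boldsymbol h^*$ can be created from any initial state in the same way. Therefore $\lambda^*<\lambda$. ∎
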